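\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\kl}{kl}

\title[Sharp sparse regret minimization]{Sharp Minimax Regret for Sparse Gains and Sparse Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{regret minimization; adversarial; sparse; minimax; adaptivity}

\begin{document}

\begin{abstract}
We consider full-information regret minimization with $d$ decisions and $T$ stages, when at most $s$ outcomes per stage are nonzero. Kwon and Perchet found the order of the minimax regret. We find its asymptotic value, uniformly over all horizons, and its second-order term. With gains, the minimax regret is $\sqrt{\frac T2(\log s-\frac12\log\log s+O(1))}$ for all $d\geq s$ and $T\geq\log^2s$. With losses, it equals the expected maximum of $d$ independent centered binomial variables, up to a relative error of at most $s/d$, for all $s$, $d$ and $T$. Finally, we let the sparsity of the gains vary over time. We show that a single strategy achieves, up to a factor $1+\eps$ and an additive term $O_\eps(\sqrt T)$, the minimax regret of a decision maker who knows the whole sequence of sparsity levels in advance.
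\end{abstract}

\maketitle

\section{Introduction}

In non-stochastic regret minimization \cite{hannan,cbl}, a decision maker repeatedly picks one of $d$ decisions, each of which then yields an outcome in $[0,1]$. The aim is to do nearly as well as the best fixed decision. Without further assumptions, even the leading constant of the optimal guarantee is known. The Exponential Weight Algorithm \cite{lw,fs} has regret at most $\sqrt{(T/2)\log d}$ after $T$ stages, and this is asymptotically optimal \cite{cb97,cbl,op}. The optimal trade-off between the loss of the best decision and $\log d$ is known as well \cite{vovk}.

Kwon and Perchet \cite{kp} studied \emph{$s$-sparse} outcome vectors, which have at most $s$ nonzero coordinates, and discovered that gains and losses then behave differently. For gains, they proved the upper bound $\sqrt{2eT\log s}$ and the asymptotic lower bound $\sqrt{(T/2)\log s}$. For losses, they proved the upper bound $\sqrt{2Ts\log(d)/d}+\log d$ and the asymptotic lower bound $\sqrt{Ts\log(d)/(2d)}$. The gaps are thus factors of $2\sqrt e$ and $2$. For gains of unknown sparsity, they obtained $7\sqrt{T\log s^*}+4s^*/\sqrt T$, where $s^*$ is the largest support size encountered. One dense stage is enough to remove the benefit of sparsity from this last bound.

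Later work has mostly addressed the bandit version of the problem. Bubeck, Cohen and Li \cite{bcl} showed that sparse gains can be exploited there, and Nguyen, Ito, Komiyama and Mehta \cite{nikm} refined their bound. For sparse losses and long horizons, the rate $\sqrt{Ts}$ follows from the small-loss bounds of \cite{bs,zhang}. In full information, the game in which each loss vector is a basis vector was solved exactly by Luo and Schapire \cite{ls-horizon}, following \cite{awy}. For general $s$, we are not aware of any improvement on the full-information bounds of \cite{kp}. The present paper closes the gaps between them.

\subsection{Summary of Results}

Write $z_N=\sqrt{2\log N-\log\log N}$ for $N\geq3$.

For gains, Theorem~\ref{thm:gains-upper} gives explicit algorithms with regret at most
\[ \sqrt{\frac T2\log(16s)}+\frac12\qquad\text{and}\qquad\frac{\sqrt T}2\Bigl(z_s+\frac6{z_s}\Bigr), \]
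whatever the number of decisions. Theorem~\ref{thm:gains-lower} shows that the second bound is optimal for $T\geq\log^2s$, except for the value of the coefficient $6$. It also gives an asymptotic equivalent of the minimax regret that is valid for all horizons.

For losses, Theorems~\ref{thm:playout} and~\ref{thm:losses-lower} determine the minimax regret within a factor $1-s/d$, with no asymptotics involved. To cover proportions $s/d$ which are not small, Theorems~\ref{thm:losses-upper} and~\ref{thm:losses-lower} also give an equivalent as $d\to\infty$, uniform in $s$ and $T$, together with the second-order term. Thus the correct leading constant is that of the lower bound of \cite{kp} for gains, and that of the upper bound of \cite{kp} for losses with $s/d\to0$. Figure~\ref{fig:table} collects these results.

We then let the gain vectors have arbitrary, unknown support sizes $s_1,\dots,s_T$. Theorems~\ref{thm:adaptive} and~\ref{thm:tournament} identify the minimax regret for each such sequence, and show that one strategy attains it for all sequences at once, up to a factor $1+\eps$ and a term $O_\eps(\sqrt T)$. This can be smaller than $\sqrt{T\log s^*}$ by an unbounded factor.

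\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|r|c|c|}
\hline
&Gains&Losses\\
\hline
Upper bound of \cite{kp}&$\sqrt{2eT\log s}$&$\sqrt{2Tp\log d}+\log d$\\
Asymptotic lower bound of \cite{kp}&$\sqrt{(T/2)\log s}$&$\sqrt{(T/2)p\log d}$\\
\hline
Minimax regret, all horizons&$(1+o(1))F(T,\log s)$&$(1+o(1))F_p(T,\log d)$\\
Minimax regret, second order&$\frac12\sqrt T\,\bigl(z_s+O(1/z_s)\bigr)$&$\sqrt{T\bar p(1-\bar p)}\,\bigl(z_d+O(1/z_d)\bigr)$\\
\hline
\end{tabular}
\caption{Here $p=s/d$, $\bar p=\min\{p,1/2\}$, and $F,F_p$ are defined in \eqref{eq:F}. The last line holds for $T\geq\log^2s$ and for $T\bar p\geq\log^3d$ respectively.}
\label{fig:table}
\end{figure}

\subsection{General Model and Notation}

The horizon $T$ is known. At stage $t\in[T]=\{1,\dots,T\}$, the decision maker chooses a distribution $x_t$ on $[d]$, and then observes a gain vector $g_t$ or a loss vector $\ell_t$ in $[0,1]^d$. Let $G_t=g_1+\dots+g_t$ and $L_t=\ell_1+\dots+\ell_t$. The regret is, respectively,
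\[ R_T=\max_{i}G_T^{(i)}-\sum_{t=1}^T\langle g_t,x_t\rangle\qquad\text{or}\qquad R_T=\sum_{t=1}^T\langle\ell_t,x_t\rangle-\min_iL_T^{(i)}. \]
For $s\in[d]$, we denote by $v_T^{g,s,d}$ and $v_T^{\ell,s,d}$ the minimax regrets under the constraints $\|g_t\|_0\leq s$ and $\|\ell_t\|_0\leq s$. The upper bounds of Sections~\ref{sec:gains} and~\ref{sec:losses} only use the weaker constraints $\|g_t\|_1\leq s$ and $\|\ell_t\|_1\leq s$.

Throughout, $Z$ is a standard Gaussian variable and $\xi_m$ is a centered Bernoulli variable, equal to $1-m$ with probability $m$ and to $-m$ otherwise. We write $\kl(a,q)$ for the relative entropy between Bernoulli distributions. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

Our results involve two quantities. The first is
\[ B_N(n,q)=nq-\E\Bigl[\min_{i\in[N]}Y_i\Bigr],\qquad B_N(n)=\max_{q\in[0,1]}B_N(n,q), \]
where the $Y_i$ are independent binomial variables with parameters $(n,q)$. For the second, let $p\in(0,1]$, $n\geq0$, $\delta>0$, and set
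\begin{equation}\label{eq:F}
\Lambda_p(\eta)=\max_{0\leq q\leq p}\log\E\,e^{\eta\xi_{1-q}},\qquad F_p(n,\delta)=\inf_{\eta>0}\frac{\delta+n\Lambda_p(\eta)}\eta .
\end{equation}
We omit the index when $p=1$. The function $\Lambda$ is convex, and $\log\cosh(\eta/2)\leq\Lambda(\eta)\leq\eta^2/8$ by Hoeffding's lemma. The function $F_p$ is nondecreasing and concave in each variable. It is subadditive in $n$, and $F_p(n,c\delta)\leq cF_p(n,\delta)$ for $c\geq1$.

For $\eta>0$ we have $\log\E\,e^{\eta\xi_{1-q}}=\max_{0\leq a\leq q}\{\eta(q-a)-\kl(a,q)\}$. Since $\kl$ is jointly convex and vanishes on the diagonal, Lagrange duality with multiplier $1/\eta$ gives, for $n>0$,
\begin{equation}\label{eq:dual}
F_p(n,\delta)=\max\bigl\{n(q-a)\ :\ 0\leq a\leq q\leq p,\ n\kl(a,q)\leq\delta\bigr\}.
\end{equation}
We will use the estimates
\begin{equation}\label{eq:Fbounds}
\tfrac12\min\bigl\{np,\sqrt{np\delta}\bigr\}\leq F_p(n,\delta)\leq np,\qquad n(1-e^{-\delta/n})\leq F(n,\delta)\leq\sqrt{n\delta/2}.
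\end{equation}
For the first lower bound, take $q=\min\{p,1/2\}$ in \eqref{eq:dual} and use $\kl(a,q)\leq(q-a)^2/(q(1-q))$. For the second, take $a=0$. The upper bounds follow from \eqref{eq:dual} and from $\Lambda(\eta)\leq\eta^2/8$.

\section{When Outcomes are Sparse Gains}\label{sec:gains}

\subsection{Threshold Algorithms}

We begin with a family of algorithms that will serve for both gains and losses. It uses time-dependent potentials, as in drifting games \cite{schapire,ls-drifting}, and controls a maximum through a threshold, as in the bound $\max_iy_i\leq\nu+\sum_i(y_i-\nu)_+$ of Lai and Robbins \cite{lr}. Sparsity enters through a price $\lambda_t$ paid for each unit of gain.

Let $\rho\in[0,1)$ and $\lambda_1,\dots,\lambda_T\geq0$. Let $\chi_0\geq\chi_1\geq\dots\geq\chi_T$ be convex nondecreasing functions on $\R$ which tend to $0$ at $-\infty$ and satisfy
\begin{equation}\label{eq:admissible}
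\E\,\chi_t(x+\xi_m)\leq\chi_{t-1}(x)+\lambda_tm,\qquad x\in\R,\ m\in[\rho,1],\ t\in[T].
\end{equation}
The function $w_t(y)=(\chi_t(y+1)-\chi_t(y)-\lambda_t)_+$ is continuous, nondecreasing, and tends to $0$ at $-\infty$. Starting from $\nu_0=0$, the \emph{threshold algorithm} computes
\[ \nu_t=\min\Bigl\{\nu\geq\nu_{t-1}+\rho\ :\ \sum_{i=1}^dw_t\bigl(G_{t-1}^{(i)}-\nu\bigr)\leq1\Bigr\},\qquad W_t=\sum_{i=1}^dw_t\bigl(G_{t-1}^{(i)}-\nu_t\bigr), \]
and plays
\[ x_t^{(i)}=w_t\bigl(G_{t-1}^{(i)}-\nu_t\bigr)+\frac{1-W_t}d,\qquad i\in[d]. \]

\begin{theorem}\label{thm:threshold}
If $\|g_t\|_1\geq\rho d$ for all $t$, the threshold algorithm guarantees
\[ R_T\leq\sup_{x\in\R}\{x-\chi_T(x)\}+d\chi_0(0)+\sum_{t=1}^T\lambda_t\|g_t\|_1 . \]
\end{theorem}

\begin{proof}
Fix $t$ and let $c=\nu_t-\nu_{t-1}\geq\rho$. We claim that
\[ \chi_{t-1}(y+c)\geq\chi_t(y)+c\,w_t(y),\qquad y\in\R. \]
If $w_t(y)=0$, this follows from monotonicity. If $w_t(y)>0$ and $c\leq1$, it is \eqref{eq:admissible} with $m=c$ and $x=y+c$. If $w_t(y)>0$ and $c>1$, it follows from $\chi_{t-1}\geq\chi_t$ and the convexity of $\chi_t$.

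Convexity also gives $\chi_t(y+g)\leq\chi_t(y)+g(w_t(y)+\lambda_t)$ for $g\in[0,1]$. Apply both inequalities at $y_i=G_{t-1}^{(i)}-\nu_t$. The quantity $\Phi_t=\nu_t+\sum_i\chi_t(G_t^{(i)}-\nu_t)$ then satisfies
\[ \Phi_t-\Phi_{t-1}\leq c(1-W_t)+\sum_iw_t(y_i)g_t^{(i)}+\lambda_t\|g_t\|_1 . \]
If $c>\rho$, then $W_t=1$ by continuity. So in all cases $c(1-W_t)=\rho(1-W_t)\leq(1-W_t)\|g_t\|_1/d$, and
\[ \Phi_t-\Phi_{t-1}\leq\langle g_t,x_t\rangle+\lambda_t\|g_t\|_1 . \]
We conclude by summing over $t$, since $\Phi_0=d\chi_0(0)$ and $\Phi_T\geq\max_iG_T^{(i)}-\sup_x\{x-\chi_T(x)\}$.
\end{proof}

\subsection{Upper Bound on the Regret}

\begin{theorem}\label{thm:gains-upper}
For all $T\geq1$ and $1\leq s\leq d$,
\begin{equation}\label{eq:gains1}
v_T^{g,s,d}\leq F\bigl(T,\log(16s)\bigr)+\frac12\leq\sqrt{\frac T2\log(16s)}+\frac12 .
\end{equation}
If $s\geq3$, we also have
\begin{equation}\label{eq:gains2}
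v_T^{g,s,d}\leq\frac{\sqrt T}2\Bigl(z_s+\frac6{z_s}\Bigr).
\end{equation}
\end{theorem}

The dimension appears in Theorem~\ref{thm:threshold} through the term $d\chi_0(0)$. To remove it, we start from \emph{even} potentials and subtract their value at the origin. The next lemma shows that this replaces $d$ by a multiple of $s$.

\begin{lemma}\label{lem:even}
Let $K\geq1$, and let $\varphi_0,\dots,\varphi_T$ be nonnegative even convex functions on $\R$. Suppose that $J_t=\varphi_{t-1}-\varphi_t$ satisfies, for all $t\in[T]$, $x\in\R$ and $m\in[0,1]$,
\begin{equation}\label{eq:even}
J_t(x)\geq J_t(0)\geq0\qquad\text{and}\qquad\E\,\varphi_t(x+\xi_m)-\varphi_t(x)\leq\min\{1,Km\}\,J_t(x).
\end{equation}
Then the threshold algorithm with $\rho=0$, $\chi_t(x)=\varphi_t(x_+)-\varphi_t(0)$ and $\lambda_t=KJ_t(0)$ guarantees, against $s$-sparse gains,
\[ R_T\leq\sup_{x\geq0}\{x-\varphi_T(x)\}+Ks\,\varphi_0(0). \]
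\end{lemma}

\begin{proof}
The functions $\chi_t$ are convex, nondecreasing, and zero on $(-\infty,0]$. The first part of \eqref{eq:even} gives $\chi_{t-1}\geq\chi_t$ and
\[ \min\{1,Km\}\,J_t(x)\leq J_t(x)-J_t(0)+\lambda_tm. \]
Since $\chi_t\leq\varphi_t-\varphi_t(0)$, we obtain for $x\geq0$
\[ \E\,\chi_t(x+\xi_m)\leq\varphi_t(x)-\varphi_t(0)+J_t(x)-J_t(0)+\lambda_tm=\chi_{t-1}(x)+\lambda_tm. \]
For $x<0$, we have $\E\,\chi_t(x+\xi_m)\leq\E\,\chi_t(\xi_m)\leq\lambda_tm$. Hence \eqref{eq:admissible} holds, and Theorem~\ref{thm:threshold} gives
\[ R_T\leq\sup_{x\geq0}\{x-\varphi_T(x)\}+\varphi_T(0)+Ks\bigl(\varphi_0(0)-\varphi_T(0)\bigr). \]
The result follows because $Ks\geq1$.
\end{proof}

For the second-order term, we rely on a comparison inequality of Pinelis.

\begin{proposition}[{\cite[Theorem 2.3, with $n=1$]{pinelis}}]\label{prop:pinelis}
Let $a,\sigma>0$ and let $X\leq a$ be a centered random variable such that $\frac12(a+\operatorname{Var}(X)/a)\leq\sigma$. Then $\E(x+X)_+^5\leq\E(x+\sigma Z)_+^5$ for all $x\in\R$. In particular, this holds for $X=\pm\xi_m$ and $\sigma=1/2$.
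\end{proposition}

We also record two computations. Let $N\geq3$, $z=z_N$, $\sigma>0$ and $A=(z/(5\sigma))^4$. Since $Ne^{-z^2/2}=\sqrt{\log N}\leq z$,
\[ N\,\E(Z-z)_+^5\leq\frac{Ne^{-z^2/2}}{\sqrt{2\pi}}\int_0^\infty u^5e^{-zu}\,\mathrm du\leq\frac{48}{z^5}. \]
Moreover, $\sup_{u\geq0}\{u-Au^5\}=\frac45(5A)^{-1/4}$. Therefore
\begin{equation}\label{eq:fifth}
NA\,\E(\sigma Z-\sigma z)_+^5\leq0.08\,\frac\sigma z,\qquad\sup_{x\in\R}\bigl\{x-A(x-\sigma z)_+^5\bigr\}\leq\sigma z+2.7\,\frac\sigma z .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gains-upper}]
Given a differentiable convex function $\varphi_t$ and a point $x$, let $k(u)=\varphi_t(x+u)-\varphi_t(x)-u\varphi_t'(x)$. This function is convex and nonnegative, and $k(0)=0$. Hence
\begin{equation}\label{eq:k}
\E\,\varphi_t(x+\xi_m)-\varphi_t(x)=m\,k(1-m)+(1-m)\,k(-m)\leq m\bigl(k(1)+k(-1)\bigr).
\end{equation}

For \eqref{eq:gains1}, fix $\eta,A>0$ and take $\varphi_t(x)=Ae^{(T-t)\Lambda(\eta)}\cosh(\eta x)$. Then $J_t=(e^{\Lambda(\eta)}-1)\varphi_t$ is nonnegative and minimal at $0$. Since $-\xi_m$ has the law of $\xi_{1-m}$, the definition of $\Lambda$ gives $\E\,\varphi_t(x+\xi_m)\leq\varphi_{t-1}(x)$. Using $e^{\Lambda(\eta)}\geq\cosh(\eta/2)$, we also get
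\[ k(1)+k(-1)=4\bigl(\cosh^2(\eta/2)-1\bigr)\varphi_t(x)\leq4\bigl(\cosh(\eta/2)+1\bigr)J_t(x). \]
By \eqref{eq:k}, condition \eqref{eq:even} holds with $K=8e^{\eta/2}$. As $\cosh(\eta x)\geq e^{\eta x}/2$, Lemma~\ref{lem:even} yields
\[ R_T\leq\frac1\eta\Bigl(\log\frac2{A\eta}-1\Bigr)+KsAe^{T\Lambda(\eta)}. \]
For $A=e^{-T\Lambda(\eta)}/(Ks\eta)$, the right-hand side equals $(\log(16s)+T\Lambda(\eta))/\eta+1/2$. Optimizing over $\eta$ proves \eqref{eq:gains1}.

For \eqref{eq:gains2}, let $\sigma=\sqrt T/2$, $z=z_s$, $A=(z/(5\sigma))^4$, and
\[ f(x)=A(x-\sigma z)_+^5+A(-x-\sigma z)_+^5,\qquad\varphi_t(x)=\E f\bigl(x+\tfrac12\sqrt{T-t}\,Z\bigr). \]
Both $\varphi_t$ and $\varphi_t''$ are even and convex, and $\varphi_{t-1}(x)=\E\,\varphi_t(x+Z/2)$. Jensen's inequality gives $J_t\geq0$ and $J_t''\geq0$. Being even, $J_t$ is thus minimal at $0$. Proposition~\ref{prop:pinelis} gives $\E\,\varphi_t(x+\xi_m)\leq\varphi_{t-1}(x)$. Finally, $\E[Z\mid Z\geq1.6]>2$ and $\P[Z\geq1.6]>1/20$. Applying Jensen's inequality on each of the events $\{Z\geq1.6\}$ and $\{Z\leq-1.6\}$, we get
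\[ J_t(x)=\E\,k(Z/2)\geq\frac{k(1)+k(-1)}{20}. \]
So \eqref{eq:even} holds with $K=20$. Lemma~\ref{lem:even} and \eqref{eq:fifth}, with $N=s$, now give
\[ R_T\leq\sigma z+(2.7+20\cdot2\cdot0.08)\frac\sigma z\leq\sigma\Bigl(z+\frac6z\Bigr).\qedhere \]
\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:gains-lower}
As $s\to\infty$, uniformly in $T\geq1$ and $d\geq s$,
\[ v_T^{g,s,d}=(1+o(1))\,F(T,\log s). \]
Moreover, for $d\geq s\geq3$ and $T\geq\log^2s$,
\[ v_T^{g,s,d}=\frac{\sqrt T}2\bigl(z_s+O(1/z_s)\bigr). \]
\end{theorem}

In the latter range, it follows that $v_T^{g,s,d}-v_T^{g,s,s}=O(\sqrt{T/\log s})$. Letting the support move among arbitrarily many decisions therefore increases the regret by a fraction $O(1/\log s)$ only.

\begin{proof}
As in \cite{kp}, we use only the first $s$ coordinates. Give them independent Bernoulli gains of mean $1-q$. Any strategy earns at most $T(1-q)$ in expectation, so $v_T^{g,s,d}\geq B_s(T,q)$. The lower bounds follow from Lemmas~\ref{lem:first} and~\ref{lem:second} below, with $p=1$ and $q=1/2$ respectively.

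The second upper bound is \eqref{eq:gains2}. For the first, suppose that $T\leq\sqrt{\log s}$. Then $v_T^{g,s,d}\leq T\leq(1+o(1))F(T,\log s)$ by \eqref{eq:Fbounds}. Otherwise $F(T,\log s)\geq\frac12\sqrt{\log s}$, so the term $1/2$ in \eqref{eq:gains1} is negligible, and $F(T,\log(16s))\leq(1+o(1))F(T,\log s)$.
\end{proof}

The next two lemmas use classical tail estimates (compare \cite{op}). We prove them because we need uniformity in the parameters. Let $X_i=nq-Y_i$. Applying Jensen's inequality to the centered variable $X_1$ gives $B_N(n,q)\geq\E(\max_{i\geq2}X_i)_+$, and hence
\begin{equation}\label{eq:integral}
B_N(n,q)\geq\int_0^\infty\Bigl(1-e^{-(N-1)\P[X_1\geq y]}\Bigr)\,\mathrm dy .
\end{equation}

\begin{lemma}\label{lem:first}
As $N\to\infty$, uniformly over integers $n\geq1$ and $p\in(0,1]$,
\[ \max_{0\leq q\leq p}B_N(n,q)\geq(1-o(1))\,F_p(n,\log N). \]
\end{lemma}

\begin{proof}
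Fix $\eps\in(0,1/2)$ and write $V=F_p(n,\log N)$.

Suppose first that $np\leq\frac\eps2\log N$, and take $q=(1-\eps)p$. Then
\[ \P[X_1=nq]=(1-q)^n\geq e^{-nq/(1-q)}\geq N^{-1/2}. \]
By \eqref{eq:integral} and \eqref{eq:Fbounds}, $B_N(n,q)\geq(1-o(1))nq\geq(1-o(1))(1-\eps)V$.

Otherwise, \eqref{eq:Fbounds} gives $V^2\geq\frac\eps8np\log N$. Let $(a,q)$ attain the maximum in \eqref{eq:dual}, and set $a'=a+\eps(q-a)$. By convexity, $n\kl(a',q)\leq(1-\eps)\log N$. Consider the event
\[ E=\{X_1\geq(1-2\eps)V\}=\{Y_1\leq na'+\eps V\}. \]
Let $\P'$ be the law under which $Y_1$ is binomial with parameters $(n,a')$. Chebyshev's inequality gives $\P'[E]\geq1-8/(\eps^3\log N)$. The data processing inequality gives
\[ \P'[E]\log\frac1{\P[E]}\leq n\kl(a',q)+\log2. \]
Thus $\P[E]\geq N^{-1+\eps/2}$ once $N$ is large in terms of $\eps$. By \eqref{eq:integral}, $B_N(n,q)\geq(1-o(1))(1-2\eps)V$.
\end{proof}

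\begin{lemma}\label{lem:second}
Let $N\geq3$, $q\in(0,1/2]$ and $\sigma^2=nq(1-q)$. Suppose that $nq\geq\log^3N$, or that $q=1/2$ and $n\geq\log^2N$. Then $B_N(n,q)\geq\sigma(z_N-O(1/z_N))$.
\end{lemma}

\begin{proof}
Since $B_N(n,q)\geq0$, we may assume that $N$ is large. Write $z=z_N$ and let $w\in[0,z]$. As $\sigma\geq z$, there are at least $\sigma/(2z)$ integers $j$ such that $w\leq(nq-j)/\sigma\leq w+1/z$. For such a $j$, the number $u=q-j/n$ satisfies $0\leq u/q\leq2z/\sqrt{nq}\leq1/2$. Taylor's formula gives
\[ n\kl(j/n,q)\leq\frac{(w+1/z)^2}2\cdot\frac{q(1-q)}{(q-u)(1-q+u)} . \]
The last ratio is at most $1+2u/q$, and at most $1+8u^2$ when $q=1/2$. Under either hypothesis it is $1+O(z^{-2})$. Hence $n\kl(j/n,q)\leq w^2/2+O(1)$. By Stirling's bounds \cite[Lemma 4.7.1]{ash},
\[ \P[Y_1=j]\geq\frac{e^{-n\kl(j/n,q)}}{\sqrt{8j(1-j/n)}}\geq\frac{e^{-n\kl(j/n,q)}}{\sqrt8\,\sigma}. \]
Summing over $j$, we obtain $\P[X_1\geq\sigma w]\geq ce^{-w^2/2}/z$ for an absolute constant $c>0$.

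Now $Ne^{-z^2/2}\geq z/\sqrt2$, and $(z-y)^2\leq z^2-zy$ for $y\in[0,z]$. So $(N-1)\P[X_1\geq\sigma(z-y)]\geq c'e^{zy/2}$ for an absolute constant $c'>0$. Using \eqref{eq:integral} and $e^{-x}\leq1/x$, we conclude that
\[ B_N(n,q)\geq\sigma\int_0^z\Bigl(1-\frac{e^{-zy/2}}{c'}\Bigr)\,\mathrm dy\geq\sigma\Bigl(z-\frac2{c'z}\Bigr).\qedhere \]
\end{proof}

\section{When Outcomes are Sparse Losses}\label{sec:losses}

In this section, $p=s/d$ and $\bar p=\min\{p,1/2\}$.

\subsection{Upper Bounds on the Regret}

Our first algorithm simulates the remaining stages at random. This idea appears in \cite{cb97,awy}, and it is exactly optimal when the losses are basis vectors \cite{ls-horizon}. We simulate independent losses, inflate them slightly, and play uniformly when the simulation has no clear winner.

For $y\in\R^d$, let $i(y)$ be the index of a smallest coordinate, and let $\gamma(y)\geq0$ be the gap between the two smallest coordinates. Let $S_n$ be a vector of $d$ independent binomial variables with parameters $(n,p)$. At stage $t$, the algorithm draws
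\[ Y=L_{t-1}+\frac{S_{T-t}}{1-p}. \]
It plays $i(Y)$ with probability $\min\{1,\gamma(Y)\}$, and a uniformly random decision otherwise. The vector $x_t$ is the law of the resulting decision.

\begin{theorem}\label{thm:playout}
For $T\geq1$ and $1\leq s<d$, this algorithm guarantees, against $s$-sparse losses,
\[ R_T\leq\frac{B_d(T,p)}{1-p}. \]
\end{theorem}

\begin{proof}
Write $\min y$ for the smallest coordinate of $y$. Let $a=1/(1-p)$ and $\Psi_t=\E\min(L_t+aS_{T-t})$. For all $y\in\R^d$,
\[ \min(y+\ell_t)-\min y\geq\min\bigl\{\ell_t^{(i(y))},\gamma(y)\bigr\}\geq\ell_t^{(i(y))}\min\{1,\gamma(y)\}. \]
A uniformly random decision loses at most $p$ on average. Therefore
\begin{equation}\label{eq:playout1}
\langle\ell_t,x_t\rangle\leq\Psi_t-\E\min Y+p\,\E(1-\gamma(Y))_+ .
\end{equation}

Next, add $aS_1$ to a fixed vector $y$. If the smallest coordinate is not increased, the minimum is unchanged. If it is increased and the second smallest is not, the minimum grows by at most $\min\{a,\gamma(y)\}$. In the remaining case, it grows by at most $a$. Hence
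\begin{align*}
\E\min(y+aS_1)-\min y&\leq p(1-p)\min\{a,\gamma(y)\}+p^2a\\
&=ap-p\bigl(1-(1-p)\gamma(y)\bigr)_+\leq ap-p(1-\gamma(y))_+ .
\end{align*}
Averaging over $y=Y$, with $S_1$ independent of $Y$, gives
\begin{equation}\label{eq:playout2}
\Psi_{t-1}-\E\min Y\leq ap-p\,\E(1-\gamma(Y))_+ .
\end{equation}
By \eqref{eq:playout1} and \eqref{eq:playout2}, $\langle\ell_t,x_t\rangle\leq\Psi_t-\Psi_{t-1}+ap$. Since $\Psi_T=\min L_T$ and $\Psi_0=a\,\E\min S_T$, summing over $t$ gives $R_T\leq a(Tp-\E\min S_T)$.
\end{proof}

When $p$ is not small, we use threshold algorithms instead.

\begin{theorem}\label{thm:losses-upper}
For all $T\geq1$ and $1\leq s\leq d$, we have $v_T^{\ell,s,d}\leq F_p(T,\log d)$. If $d\geq3$, we also have
\[ v_T^{\ell,s,d}\leq\sqrt{T\bar p(1-\bar p)}\,\Bigl(z_d+\frac3{z_d}\Bigr). \]
\end{theorem}

\begin{proof}
The gains $g_t^{(i)}=1-\ell_t^{(i)}$ have the same regret and satisfy $\|g_t\|_1\geq(1-p)d$. We apply Theorem~\ref{thm:threshold} with $\rho=1-p$ and $\lambda_t=0$.

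For the first bound, take $\chi_t(x)=(d\eta)^{-1}e^{\eta x-t\Lambda_p(\eta)}$. Condition \eqref{eq:admissible} holds by definition of $\Lambda_p$. The resulting bound is $(\log d+T\Lambda_p(\eta))/\eta$, which we optimize over $\eta$.

For the second, let $\sigma_1^2=\bar p(1-\bar p)$, $\sigma=\sigma_1\sqrt T$, $z=z_d$, $A=(z/(5\sigma))^4$, and
\[ \chi_t(x)=A\,\E\bigl(x+\sigma_1\sqrt{T-t}\,Z-\sigma z\bigr)_+^5 . \]
Jensen's inequality gives $\chi_{t-1}\geq\chi_t$. If $p\geq1/2$, then $\sigma_1=1/2$. If $p<1/2$ and $m\geq1-p$, then $\xi_m\leq p\leq\sigma_1$ and $\operatorname{Var}(\xi_m)\leq\sigma_1^2$. In both cases Proposition~\ref{prop:pinelis} gives \eqref{eq:admissible}. The bound follows from \eqref{eq:fifth} with $N=d$.
\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:losses-lower}
The minimax regret with sparse losses satisfies the following.
\begin{enumerate}[(i)]
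\item For all $T\geq1$ and $1\leq s<d$,
\[ B_d(T,s/d)\leq v_T^{\ell,s,d}\leq\frac{B_d(T,s/d)}{1-s/d}. \]
\item As $d\to\infty$, $v_T^{\ell,s,d}=(1+o(1))F_p(T,\log d)$, uniformly in $T\geq1$ and $s\in[d]$.
\item If $d\geq3$ and $T\bar p\geq\log^3d$, then $v_T^{\ell,s,d}=\sqrt{T\bar p(1-\bar p)}\,(z_d+O(1/z_d))$.
\end{enumerate}
\end{theorem}

We use random supports, as in \cite{kp}. We tune the probability of a loss within the support, and we replace the Gaussian limit by negative association, which applies at every horizon.

\begin{proof}
Let $q\in[0,p]$. Independently at each stage, draw a uniform subset of $[d]$ of size $s$. Give each of its elements a loss $1$ with probability $q/p$, independently. All other losses are $0$. Every strategy has expected total loss $Tq$, and each $L_T^{(i)}$ is binomial with parameters $(T,q)$.

We use the following facts from \cite{jdp}. The indicator vector of a uniform subset of given size is negatively associated. This property is preserved by joining independent families, and by taking nondecreasing functions of disjoint subfamilies. It implies that the probability of an upper orthant is at most the product of the marginal probabilities. Consequently,
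\[ \E\min_iL_T^{(i)}=\sum_{k\geq1}\P\bigl[L_T^{(i)}\geq k\text{ for all }i\bigr]\leq\sum_{k\geq1}\prod_{i=1}^d\P\bigl[L_T^{(i)}\geq k\bigr]=Tq-B_d(T,q). \]
So $v_T^{\ell,s,d}\geq B_d(T,q)$ for all $q\leq p$. The three lower bounds follow, respectively, from the choice $q=p$, from Lemma~\ref{lem:first}, and from Lemma~\ref{lem:second} with $q=\bar p$. The upper bounds are Theorems~\ref{thm:playout} and~\ref{thm:losses-upper}.
\end{proof}

\section{When the Sparsity Level is Unknown and Varies over Time}\label{sec:adaptive}

We return to gains, and make no assumption on their supports. Let $\mathbf s=(s_1,\dots,s_T)$ be a sequence in $\{0,\dots,d\}$. A \emph{tournament} for $\mathbf s$ is a finite sequence of pairs $(S_k,N_k)_{k\geq1}$, with $S_k\subset[T]$ and $N_k$ a positive integer, such that:
\begin{enumerate}[(i)]
\item if $k>j$, every stage in $S_k$ precedes every stage in $S_j$;
\item $N_1\cdots N_k\leq s_t$ for all $t\in S_k$.
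\end{enumerate}
Thus $S_1$ is the final of the tournament, and the number of competitors is divided by $N_k$ at the end of $S_k$. Define
\[ U(\mathbf s)=\max\sum_kB_{N_k}(|S_k|), \]
where the maximum is over all tournaments for $\mathbf s$. This quantity is nondecreasing in each $s_t$ and does not depend on $d$.

\subsection{Upper Bound on the Regret}

\begin{theorem}\label{thm:adaptive}
For every $\eps>0$, there is a constant $C_\eps$ with the following property. For all $d$ and $T$, some strategy guarantees, against every sequence of gain vectors in $[0,1]^d$,
\[ R_T\leq(1+\eps)\,U\bigl(\|g_1\|_0,\dots,\|g_T\|_0\bigr)+C_\eps\sqrt T . \]
\end{theorem}

Hoeffding's lemma gives $B_N(n)\leq\sqrt{(n/2)\log N}$. By the Cauchy--Schwarz inequality, a tournament which uses $n$ stages in all, the first being $t$, is therefore worth at most $\sqrt{(n/2)\log s_t}$. In particular $U(\mathbf s)\leq\sqrt{(T/2)\log s^*}$, where $s^*=\max\{1,s_1,\dots,s_T\}$. So the optimal leading constant of Section~\ref{sec:gains} can be approached without knowing $s$.

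\begin{remark}
The value $U(\mathbf s)$ can be much smaller, and it depends on the order of the stages. Let $K$ be large and $n\geq4^K$. Consider $K$ blocks, where block $k$ has $n4^{K-k}$ stages of sparsity $2^{4^k}$. Then $\sqrt{T\log s^*}$ is of order $2^K\sqrt T$. If the blocks come in increasing order of $k$, the bound above gives $U(\mathbf s)=O(\sqrt T)$. If they come in decreasing order, take $S_k$ to be block $k$ and $N_k=2^{4^k-4^{k-1}}$. Lemma~\ref{lem:first} and \eqref{eq:Fbounds} then show that $U(\mathbf s)$ is at least of order $K\sqrt T$.
\end{remark}

\subsection{Matching Lower Bound}

Let $v^d(\mathbf s)$ be the minimax regret when $\mathbf s$ is known in advance and $\|g_t\|_0\leq s_t$ for all $t$.

\begin{theorem}\label{thm:tournament}
For all $\mathbf s\in\{0,\dots,d\}^T$ and $\eps>0$,
\[ U(\mathbf s)\leq v^d(\mathbf s)\leq(1+\eps)U(\mathbf s)+C_\eps\sqrt T . \]
\end{theorem}

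\begin{proof}
The upper bound follows from Theorem~\ref{thm:adaptive}. For the lower bound, take a tournament $(S_k,N_k)_{k\leq K}$. We may assume that $S_K$ is nonempty, so that $N_1\cdots N_K\leq d$. Label that many decisions by the tuples $(i_1,\dots,i_K)\in[N_1]\times\dots\times[N_K]$.

On $S_k$, draw $N_k$ independent sequences of i.i.d.\ Bernoulli variables of mean $1-q_k$, where $q_k$ maximizes $B_{N_k}(|S_k|,\cdot)$. Let $i_k^*$ be the index of a sequence with the largest sum. During $S_k$, decision $(i_1,\dots,i_K)$ receives sequence number $i_k$ if $i_j=i_j^*$ for all $j>k$. All other gains are zero.

At a stage of $S_k$, at most $N_1\cdots N_k$ gains are nonzero, and any strategy earns at most $1-q_k$ in expectation. Decision $(i_1^*,\dots,i_K^*)$ collects the largest sum on every $S_k$. The expected regret is thus at least $\sum_kB_{N_k}(|S_k|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

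We first reduce the theorem to a probabilistic inequality by the minimax theorem, as is done for adaptive bounds in \cite{frs}. We then follow the posterior probability of the best decision, a standard object in Bayesian regret analysis \cite{rvr,bs}. Its successive scales will define a tournament.

We may assume $\eps<1$, and it suffices to obtain a factor $1+O(\eps)$. Let $H$ be a constant, large enough in terms of $\eps$ only. For integers $k$, set
\[ h_k=H(1+\eps)^k,\qquad\delta_k=h_k-h_{k-1}. \]

\subsubsection{Reduction to random binary gains}

Consider any distribution on sequences $g_1,\dots,g_T$ in $\{0,1\}^d$, with natural filtration $(\mathcal F_t)$. Let $I$ be the smallest maximizer of $G_T^{(i)}$, and let $\mu_t=\max_i\E[g_t^{(i)}\mid\mathcal F_{t-1}]$. Write $U$ for the random variable $U(\|g_1\|_0,\dots,\|g_T\|_0)$. We will prove that
\begin{equation}\label{eq:goal}
\E\sum_{t=1}^T\bigl(g_t^{(I)}-\mu_t\bigr)\leq(1+O(\eps))\,\E\,U+C_\eps\sqrt T .
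\end{equation}

The left-hand side is the expected regret of a best response to the distribution. Against binary gains, the strategies form a finite product of simplices, on which $R_T$ is affine. By the minimax theorem, \eqref{eq:goal} yields one strategy satisfying the required bound on all binary sequences.

For gains in $[0,1]^d$, replace each coordinate by an independent Bernoulli variable with the same mean, and play the expectation of what this strategy would play. By Jensen's inequality, the regret is at most the expected regret on the rounded sequence. Rounding does not enlarge supports and $U$ is nondecreasing, so the bound carries over.

\subsubsection{Phases}

Let $\pi_t^{(i)}=\P[I=i\mid\mathcal F_t]$. For $k\geq0$, let $\tau_k^i$ be the first $t\in\{0,\dots,T\}$ such that $\pi_t^{(i)}\geq e^{-h_k}$, or $+\infty$ if there is none. Set $\tau_{-1}^i=+\infty$, and define
\[ P_k=\{t\in[T]:\tau_k^I\leq t<\tau_{k-1}^I\},\qquad X_k=\sum_{t\in P_k}\bigl(g_t^{(I)}-\mu_t\bigr),\qquad k\geq0. \]
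Since $\pi_0^{(I)}>0$ almost surely, the phases $P_k$ partition $[T]$. They occur in decreasing order of $k$.

\begin{lemma}\label{lem:phase}
Let $(Y_t^{(i)})$ be adapted, with $\E[\exp Y_t^{(i)}\mid\mathcal F_{t-1}]\leq1$ for all $i$ and $t$. Let $Y(k)$ be the sum of $Y_t^{(I)}$ over $t\in P_k\setminus\{\tau_k^I\}$. Then, for $u>0$,
\[ \P[Y(0)\geq u]\leq e^{H-u}\qquad\text{and}\qquad\P[Y(k)\geq u]\leq e^{\delta_k-u}\quad(k\geq1). \]
\end{lemma}

\begin{proof}
Let $\theta^i$ be the first $t\in[T]$ such that $\sum_{\tau_k^i<t'\leq t}Y_{t'}^{(i)}\geq u$, or $+\infty$ if there is none. Two applications of the maximal inequality for nonnegative supermartingales give
\[ \P[\theta^i<\infty]\leq e^{-u}\,\P[\tau_k^i<\infty]\leq e^{h_k-u}\pi_0^{(i)}. \]
If $Y(k)\geq u$, then $\theta^I<\tau_{k-1}^I$. Conditioning on $\mathcal F_t$, we get
\[ \P[Y(k)\geq u]\leq\sum_{i=1}^d\sum_{t=1}^T\E\bigl[\pi_t^{(i)}\mathbf 1\{\theta^i=t<\tau_{k-1}^i\}\bigr]. \]
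On these events, $\pi_t^{(i)}\leq e^{-h_{k-1}}$ if $k\geq1$, and $\pi_t^{(i)}\leq1$ if $k=0$. We conclude using $\sum_i\pi_0^{(i)}=1$.
\end{proof}

By Hoeffding's lemma, we may take $Y_t^{(i)}=(g_t^{(i)}-\mu_t)/\sqrt T-1/(8T)$. Then $X_0\leq1+\sqrt T(Y(0)+1/8)$ and $\E\,Y(0)\leq H+1$, so
\begin{equation}\label{eq:phase0}
\E X_0\leq(H+3)\sqrt T .
\end{equation}

\subsubsection{Dense and sparse stages}

Fix $k\geq1$. Call stage $t$ \emph{dense} (for $k$) if $\|g_t\|_0\geq e^{h_{k-2}}$, and let $D_t$ be the indicator of this event. Define
\[ n_k=\sum_{t\in P_k}D_t,\qquad M_k=\sum_{t=1}^TD_t,\qquad b_k=\sum_{t\in P_k}(1-D_t)g_t^{(I)}. \]
The best decision rarely gains at a non-dense stage of $P_k$. Indeed, conditioning on $\mathcal F_t$,
\begin{equation}\label{eq:rare}
\E\,b_k\leq\sum_{t=1}^T\E\sum_{i=1}^d\pi_t^{(i)}\mathbf 1\{t<\tau_{k-1}^i\}(1-D_t)g_t^{(i)}\leq Te^{h_{k-2}-h_{k-1}}=Te^{-\delta_{k-1}}.
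\end{equation}

Let $N_k=\lfloor e^{\delta_{k-2}}\rfloor$, so that $N_1\cdots N_k\leq e^{h_{k-2}}$. Since $\delta_k=(1+\eps)^2\delta_{k-2}$ and $H$ is large, Lemma~\ref{lem:first} gives $F(n,\delta_k)\leq(1+\eps)^3B_{N_k}(n)$ for all integers $n\geq0$. Taking $S_k$ to be the set of dense stages of $P_k$ defines a tournament. Hence
\begin{equation}\label{eq:U1}
\sum_{k\geq1}F(n_k,\delta_k)\leq(1+\eps)^3U.
\end{equation}
The set of all $M_k$ dense stages, paired with $N_k$, is also a tournament. Hence $F(M_k,\delta_k)\leq8U$, and \eqref{eq:Fbounds} gives
\begin{equation}\label{eq:U2}
\sqrt{M_k}\leq\sqrt{\delta_k}+16\,U/\sqrt{\delta_k}.
\end{equation}

\subsubsection{An exponential inequality}

We would like to pay $\Lambda(\eta)$ at dense stages only, but $D_t$ is not predictable. We correct for this with a martingale that is common to all decisions. Let
\[ \alpha_t=\E[D_t\mid\mathcal F_{t-1}],\qquad c_t=\min\{1,\mu_t/\alpha_t\},\qquad\omega_t=c_t(D_t-\alpha_t), \]
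with $c_t=1$ if $\alpha_t=0$.

\begin{lemma}\label{lem:onestep}
There is an absolute constant $C_0\geq1$ such that, for all $\eta>0$, the variables
\[ Y_{t,\eta}^{(i)}=\eta\bigl(g_t^{(i)}-\mu_t-\omega_t\bigr)-\Lambda(\eta)\bigl(D_t+C_0(1-D_t)g_t^{(i)}\bigr) \]
satisfy $\E[\exp Y_{t,\eta}^{(i)}\mid\mathcal F_{t-1}]\leq1$.
\end{lemma}

\begin{proof}
We drop the indices $i$ and $t$. For $c\in[0,1]$, let $\kappa_c=e^{-\eta c-\Lambda(\eta)}(e^\eta-1)$. Note that $\kappa_c\geq\kappa_1$ and $\kappa_1\leq\eta$. The quantity $\eta-\log(1+\kappa_1)$ is at most $\eta$, and it is $O(\eta^2)$ as $\eta\to0$. Since $\Lambda(\eta)\geq\log\cosh(\eta/2)$, we can choose $C_0\geq1$ such that $e^{\eta-C_0\Lambda(\eta)}\leq1+\kappa_1$ for all $\eta>0$.

For $g,D\in\{0,1\}$, we then have
\[ \exp\Bigl(\eta(g-cD)-\Lambda(\eta)\bigl(D+C_0(1-D)g\bigr)\Bigr)\leq1+\kappa_c(g-cD). \]
For $D=0$, this follows from the choice of $C_0$. For $D=1$, the left-hand side equals $e^{-\Lambda(\eta)}\E\,e^{\eta\xi_c}+\kappa_c(g-c)$, and the first term is at most $1$.

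Let $r=\mu-c\alpha\geq0$, so that $g-\mu-\omega=g-cD-r$. The conditional expectation in the statement is at most $e^{-\eta r}(1+\kappa_cr)$. Either $r=0$, or $c=1$ and $\kappa_c\leq\eta$. In both cases this is at most $1$.
\end{proof}

Let $n_k'=n_k+C_0b_k\leq C_0T$ and $\Omega_k=\max_{t\leq T}|\omega_1+\dots+\omega_t|$. Let $Y_\eta(k)$ be the sum that Lemma~\ref{lem:phase} associates with the variables $Y_{t,\eta}^{(i)}$. Stage $\tau_k^I$ contributes at most $1$ to $X_k$, and the rest of $P_k$ is an interval. So for all $\eta>0$,
\[ X_k\leq1+2\Omega_k+\frac{Y_\eta(k)+n_k'\Lambda(\eta)}\eta . \]
Consider the grid $\mathcal E=\{(1+\eps)^j/\sqrt T:j\geq0\}$, and set
\[ \zeta_k=\sum_{\eta\in\mathcal E}\frac{(Y_\eta(k)-(1+\eps)\delta_k)_+}\eta . \]
Lemma~\ref{lem:phase} gives $\E\,\zeta_k\leq(2/\eps)\sqrt Te^{-\eps\delta_k}$.

Values $\eta<1/\sqrt T$ play no role in the infimum defining $F(n_k',\delta_k)$, because $\delta_k\sqrt T>\sqrt{C_0T\delta_k/2}\geq F(n_k',\delta_k)$ for large $H$. Any other value can be rounded down to $\mathcal E$ at the cost of a factor $1+\eps$, because $\Lambda(\eta)/\eta$ is nondecreasing. Consequently,
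\begin{equation}\label{eq:Xk}
X_k\leq1+2\Omega_k+(1+\eps)^2F(n_k',\delta_k)+\zeta_k .
\end{equation}

\subsubsection{Upper bound on $\Omega_k$}

For $|y|\leq1/2$, we have $e^{y-y^2}\leq1+y$. Taking $y=\pm\eta c_tD_t$ with $0<\eta\leq1/2$ gives $\E[e^{\pm\eta\omega_t-\eta^2D_t}\mid\mathcal F_{t-1}]\leq1$. By the maximal inequality,
\[ \P[\eta\Omega_k-\eta^2M_k\geq u]\leq2e^{-u},\qquad u>0. \]
Let $\mathcal E'$ be the set of powers of $1/2$ in $[1/(2\sqrt T),1/2]$, and set
\[ \zeta_k'=\sum_{\eta\in\mathcal E'}\frac{(\eta\Omega_k-\eta^2M_k-\sqrt{\delta_k})_+}\eta . \]
Then $\E\,\zeta_k'\leq8\sqrt Te^{-\sqrt{\delta_k}}$, and $\Omega_k\leq\sqrt{\delta_k}/\eta+\eta M_k+\zeta_k'$ for all $\eta\in\mathcal E'$.

Let $\eta^*=\min\{1/2,\delta_k^{1/4}/\sqrt{M_k}\}$. As $M_k\leq T$ and $\delta_k\geq1$, the set $\mathcal E'$ contains a point of $[\eta^*/2,\eta^*]$. Using this point, and then \eqref{eq:U2}, we get
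\begin{equation}\label{eq:Omega}
\Omega_k\leq4\sqrt{\delta_k}+3\delta_k^{1/4}\sqrt{M_k}+\zeta_k'\leq7\delta_k^{3/4}+48\,\delta_k^{-1/4}U+\zeta_k' .
\end{equation}

\subsubsection{Summing over the phases}

We claim that, for all $k\geq1$,
\begin{equation}\label{eq:final}
X_k\leq(1+4\eps)F(n_k',\delta_k)+96\,\delta_k^{-1/4}U+\zeta_k+2\zeta_k' .
\end{equation}
If $n_k'\geq\eps\delta_k$, then $F(n_k',\delta_k)\geq\eps\delta_k/2$ by \eqref{eq:Fbounds}. For large $H$, this implies $1+14\delta_k^{3/4}\leq\eps F(n_k',\delta_k)$, and \eqref{eq:final} follows from \eqref{eq:Xk} and \eqref{eq:Omega}. If $n_k'<\eps\delta_k$, we simply use $X_k\leq n_k+b_k\leq n_k'$. In this case \eqref{eq:Fbounds} gives
\[ F(n_k',\delta_k)\geq n_k'(1-e^{-1/\eps})\geq\frac{n_k'}{1+\eps}, \]
and \eqref{eq:final} holds again.

By subadditivity, \eqref{eq:Fbounds}, Jensen's inequality and \eqref{eq:rare},
\[ \E F(n_k',\delta_k)\leq\E F(n_k,\delta_k)+\sqrt{C_0T\delta_ke^{-\delta_{k-1}}/2}. \]
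The sequence $(\delta_k)$ is geometric and proportional to $H$. So $96\sum_{k\geq1}\delta_k^{-1/4}\leq\eps$ for large $H$, and the series with general terms $e^{-\eps\delta_k}$, $e^{-\sqrt{\delta_k}}$ and $(\delta_ke^{-\delta_{k-1}})^{1/2}$ have finite sums depending only on $\eps$. We sum \eqref{eq:final} over $k\geq1$, take expectations, and use \eqref{eq:phase0} and \eqref{eq:U1}:
\[ \E\sum_{k\geq0}X_k\leq\bigl((1+4\eps)(1+\eps)^3+\eps\bigr)\,\E\,U+C_\eps\sqrt T . \]
This is \eqref{eq:goal}.\qed

\subsection{Discussion}

The algorithms of Sections~\ref{sec:gains} and~\ref{sec:losses} are explicit. The strategy of Theorem~\ref{thm:adaptive} comes from the minimax theorem, and we do not know an efficient one with the same guarantee. For gains, our bounds are sharp as $s$ grows, but they do not give the exact coefficient of $\sqrt T$ for a fixed $s$, nor the constant in the term $O(1/z_s)$. These questions are left open.

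\end{document}
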